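\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[small]{caption}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Ptime}{\mathrm{P}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\DP}{\mathrm{DP}}
\newcommand{\FP}{\mathrm{FP}}
\newcommand{\SigP}[1]{\Sigma^{\mathrm{P}}_{#1}}
\newcommand{\PiP}[1]{\Pi^{\mathrm{P}}_{#1}}
\newcommand{\cf}{\mathsf{conf}}
\newcommand{\nai}{\mathsf{naiv}}
\newcommand{\adm}{\mathsf{adm}}
\newcommand{\comp}{\mathsf{comp}}
\newcommand{\stab}{\mathsf{stab}}
\newcommand{\pref}{\mathsf{pref}}
\newcommand{\semi}{\mathsf{semiSt}}
\newcommand{\stag}{\mathsf{stag}}
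\newcommand{\lit}{\mathrm{lit}}
\newcommand{\Fac}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\IsFacet}{\textnormal{\textsc{IsFacet}}}
\newcommand{\Facets}[1]{\textnormal{\textsc{Facets}}^{#1}}

\title{The Complexity of Facets in Argumentation:\\
A Short Proof from One Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A facet of a finite argumentation framework is an argument on which two
extensions disagree. For eight standard semantics, Fichte et al.\ (IJCAI 2025)
classified the complexity of recognizing a facet and of deciding whether there
are at least, at most, or exactly $k$ facets, where $k$ is part of the input.
Their lower bounds use five constructions and several earlier hardness results
for acceptance problems. We give a short proof of the whole classification.
All lower bounds come from one construction, in which only four arguments need
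individual attention, and from disjoint unions of its instances. The only
hardness results we import concern Boolean formulas. The proof also settles
the case that Fichte et al.\ left open: having exactly $k$ facets is
$\DP_2$-complete under preferred, semi-stable, and stage semantics.
\end{abstract}

\section{Introduction}

In Dung's model of argumentation~\cite{Dung95}, a debate is a directed graph
whose vertices are arguments and whose edges are attacks. A semantics selects
the sets of arguments that can be held together, called \emph{extensions}.
Fichte, Fr\"ohlich, Hecher, Lagerkvist, Mahmood, Meier, and
Persson~\cite{Facets25} proposed to measure how much a debate leaves undecided
by its \emph{facets}, the arguments that one extension contains and another
omits. Their main result is a complexity classification of reasoning about
facets.

A reduction to an acceptance problem has to control one argument. A reduction
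that prescribes the number of facets has to account for all of them, and the
count is sensitive to the semantics.

\begin{example}
Let $a$ and $b$ attack each other, let both attack $c$, and let $c$ attack
$d$. The preferred extensions are $\{a,d\}$ and $\{b,d\}$, so the facets are
$a$ and $b$. Under complete semantics the empty set is a third extension, and
$d$ becomes a facet as well.
\end{example}

The lower bounds in~\cite{Facets25} are therefore proved in separate cases.
They use a duplicated argument (Lemma~4 there), a translation of quantified
formulas for preferred semantics (Theorem~7), a facet count for the standard
translation of CNFs (Lemma~10), many copies of one argument (Theorem~15), and
a modified standard translation (Theorem~20). They also import the hardness of
credulous acceptance for five semantics and the correctness of the translation
for preferred semantics.

We replace all of these by one translation of formulas into frameworks. Its
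maximal conflict-free sets are just the truth assignments together with one of
two arguments $t$ and $f$, so its extensions are easy to find. For each of the
six hard semantics, the number of facets takes one known value on
yes-instances and a smaller known value on no-instances. Every lower bound
then takes a few lines.

\paragraph*{Contributions.}
\begin{enumerate}
\item We prove every entry of the classification in~\cite{Facets25}; see
  Table~\ref{tab:results}. The proof uses no earlier complexity result about
  argumentation.
\item We show that having exactly $k$ facets, with $k$ in the input, is
  $\DP_2$-complete for preferred, semi-stable, and stage semantics. Membership
  was proved and hardness conjectured in~\cite{Facets25}. Here the hardness
  proof is the same as the one for $\DP$.
\end{enumerate}

\begin{table}[t]
\centering
\small
\begin{tabular}{lcccc}
\toprule
 & Level 0 & Level 1 & Level 2 & \\
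Problem & $\cf,\nai$ & $\adm,\comp,\stab$ & $\pref,\semi,\stag$ & Theorem\\
\midrule
$\IsFacet_\sigma$        & $\Ptime$ & $\NP$-c   & $\SigP2$-c & \ref{thm:isfacet}\\
$\Facets{\geq k}_\sigma$ & $\Ptime$ & $\NP$-c   & $\SigP2$-c & \ref{thm:bounds}\\
$\Facets{\leq k}_\sigma$ & $\Ptime$ & $\coNP$-c & $\PiP2$-c  & \ref{thm:bounds}\\
$\Facets{=k}_\sigma$     & $\Ptime$ & $\DP$-c   & $\DP_2$-c$^{\,\dagger}$ & \ref{thm:exact}\\
\midrule
$\mathbb{S}_\sigma[F,\ell]$ & $\FP$ & $\FP^{\NP}$ & $\FP^{\SigP2}$ & \ref{thm:sig}\\
\bottomrule
\end{tabular}
\caption{The classification for finite frameworks. The suffix ``-c'' means
completeness, and the other entries are upper bounds. The last row concerns
computing significance. All results are stated in~\cite{Facets25}, except for
the hardness part of the entry marked $\dagger$.}
\label{tab:results}
\end{table}

\paragraph*{Related Work.}
Facets come from answer-set programming~\cite{ARS18}, where Rusovac et
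al.~\cite{RHGGF24} determined their complexity. The parts of our construction
have precedents. Literals that attack clauses, which in turn attack a goal,
form the standard translation~\cite{DT96,DD17}. Attacking the existential
literals is the idea behind the hardness of skeptical preferred
acceptance~\cite{DB02,DD17}. Self-attacking copies of the universal literals
were used by Dvo\v{r}\'ak and Woltran for semi-stable and stage
semantics~\cite{DW10}. The same authors used a set whose range misses a single
argument to show that verifying stage extensions is hard~\cite{DW11}. A cycle
through the goal, an auxiliary argument, and the clauses occurs
in~\cite[Reduction~2]{Dvorak12}. From~\cite{Facets25} we take two ideas:
adding a fresh literal to all clauses, and giving one half of a $\DP$ instance
double weight. Our guess-and-check upper bounds are also essentially theirs.

What we add is an arrangement of these parts that serves six semantics at once
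and makes the facets easy to count. Recent work on the diversity of
extensions~\cite{Diversity26} proves $\DP$- and $\DP_2$-completeness results
for a different quantity, the largest distance between two extensions.

\section{Preliminaries}

For a set $X$ of variables, let $\lit(X)=\{x,\bar x\mid x\in X\}$. An
\emph{assignment} of $X$ is a subset of $\lit(X)$ with exactly one literal of
each variable. A \emph{CNF} over $X$ is a non-empty set of \emph{clauses},
which are subsets of $\lit(X)$. Its \emph{models} are the assignments of $X$
that intersect every clause. We write $[Q]$ for $1$ if the statement $Q$ holds
and for $0$ otherwise.

\paragraph{Complexity Classes}
We use the classes $\SigP0=\Ptime$, $\SigP1=\NP$, and $\SigP2=\NP^{\NP}$, and
the classes $\PiP i$ of their complements. The class $\DP_i$ consists of the
languages $L_1\setminus L_2$ with $L_1,L_2\in\SigP i$, and $\DP=\DP_1$. The
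functions computable in polynomial time form $\FP$, and a superscript denotes
an oracle. Hardness refers to polynomial-time many-one reductions. We import
two facts. Deciding whether a CNF $\varphi$ over $X$ has a model is
$\NP$-complete~\cite{Cook71}. Given also $W\subseteq X$, deciding whether some
assignment of $W$ is contained in no model of $\varphi$ is
$\SigP2$-complete~\cite{Stockmeyer76,Wrathall76}.

\paragraph{Abstract Argumentation}
An \emph{argumentation framework} (AF) is a pair $F=(A,R)$ with $A$ finite and
non-empty and $R\subseteq A\times A$. If $(a,b)\in R$, then $a$ \emph{attacks}
$b$, and so does every set containing $a$. The \emph{range} $E^+$ of
$E\subseteq A$ consists of $E$ and the arguments it attacks. The set $E$
\emph{defends} $a$ if it attacks every attacker of $a$. It is
\begin{itemize}
\item \emph{conflict-free} ($\cf$) if it attacks none of its members;
\item \emph{admissible} ($\adm$) if it is conflict-free and defends its members;
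\item \emph{complete} ($\comp$) if it is admissible and contains all arguments
  it defends;
\item \emph{stable} ($\stab$) if it is conflict-free and $E^+=A$;
\item \emph{naive} ($\nai$) or \emph{preferred} ($\pref$) if it is
  inclusion-maximal among the conflict-free or the admissible sets,
  respectively;
\item \emph{stage} ($\stag$) or \emph{semi-stable} ($\semi$) if it is
  conflict-free or admissible, respectively, and no such set has a range that
  properly contains $E^+$.
\end{itemize}
The sets of type $\sigma$ are the \emph{$\sigma$-extensions} and form the
family $\sigma(F)$. The \emph{level} of $\sigma$ is $0$, $1$, or $2$, as
listed in Table~\ref{tab:results}.

If $E\subsetneq E'$ are conflict-free, then $E^+\subsetneq (E')^+$, because
$E$ attacks nothing in $E'\setminus E$. Hence semi-stable extensions are
preferred, stable extensions are naive, and the stage extensions are the naive
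sets whose range is maximal among those of naive sets. Also, a stable extension
is complete: it attacks exactly the arguments outside it, so it defends exactly
its members.

\section{Facet Reasoning}

Let $\Fac_\sigma(F)$ be the set of \emph{$\sigma$-facets} of $F$, that is, the
union of the sets $E\setminus E'$ over all $E,E'\in\sigma(F)$. The problem
$\IsFacet_\sigma$ takes $F$ and an argument $a$ and asks whether
$a\in\Fac_\sigma(F)$. The problems $\Facets{\geq k}_\sigma$,
$\Facets{\leq k}_\sigma$, and $\Facets{=k}_\sigma$ take $F$ and an integer $k$
and compare $|\Fac_\sigma(F)|$ with $k$ as indicated.
Section~\ref{sec:construction} analyzes the construction, and
Sections~\ref{sec:isfacet}--\ref{sec:exact} apply it to these problems in turn.

\subsection{One Construction for Six Semantics}\label{sec:construction}

\begin{definition}\label{def:G}
Let $\psi$ be a CNF over $V$ and let $Y\subseteq V$. The arguments of the AF
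$G(\psi,Y)$ are the literals in $\lit(V)$, the clauses of $\psi$, a
\emph{marker} $\ell^*$ for each $\ell\in\lit(Y)$, and two further arguments $t$
and $f$. The attacks are as follows.
\begin{itemize}
\item Each literal attacks its complement, the clauses containing it, and its
  marker if it has one.
\item Each clause attacks itself, $t$, and all literals in
  $\lit(V\setminus Y)$.
\item Each marker attacks itself, $t$ attacks $f$, and $f$ attacks all clauses.
\end{itemize}
We associate two families of sets with this AF:
\begin{align*}
\cM&=\{\,\theta\cup\{t\}\mid \theta\text{ is a model of }\psi\,\},\\
\cB&=\{\,\alpha\mid \alpha\text{ is an assignment of $Y$ contained in no model of }\psi\,\}.
\end{align*}
\end{definition}

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth,
  arg/.style={circle,draw,minimum size=8mm,inner sep=0pt}]
\node[arg] (ys)  at (0,0.9)    {$y^*$};
\node[arg] (nys) at (0,-0.9)   {$\bar y^*$};
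\node[arg] (y)   at (1.8,0.9)  {$y$};
\node[arg] (ny)  at (1.8,-0.9) {$\bar y$};
\node[arg] (C)   at (4.6,0.9)  {$C$};
\node[arg] (t)   at (3.7,-0.9) {$t$};
\node[arg] (f)   at (5.5,-0.9) {$f$};
\node[arg] (z)   at (7.4,0.9)  {$z$};
\node[arg] (nz)  at (7.4,-0.9) {$\bar z$};
\draw[<->] (y) -- (ny);
\draw[<->] (z) -- (nz);
\draw[<->] (z) -- (C);
\path[->] (y) edge (ys) (ny) edge (nys) (y) edge (C) (C) edge (nz)
          (C) edge (t) (t) edge (f) (f) edge (C)
          (C) edge[loop above] (C)
          (ys) edge[loop left] (ys) (nys) edge[loop left] (nys);
\end{tikzpicture}
\caption{The AF $G(\psi,\{y\})$, where $\psi$ has the single clause $C=\{y,z\}$.}
\label{fig:G}
\end{figure}

\begin{example}
In Figure~\ref{fig:G} we have $\cB=\emptyset$. All three semantics of level~2
yield the extensions $\{y,z,t\}$, $\{y,\bar z,t\}$, and $\{\bar y,z,t\}$, so
$t$ is not a facet. Adding the clause $\{y,\bar z\}$ puts $\{\bar y\}$ into
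$\cB$. Then $\{\bar y\}$ is preferred and semi-stable, $\{\bar y,z,f\}$ is
stage, and $t$ is a facet under all three semantics.
\end{example}

\begin{lemma}\label{lem:ext}
The AF $G=G(\psi,Y)$ has the following properties.
\begin{enumerate}
\item[(a)] $\cM\subseteq\stag(G)$, with equality if $\cB=\emptyset$. If an
  assignment $\theta$ of $V$ contains a member of $\cB$, then
  $\theta\cup\{f\}\in\stag(G)$.
\item[(b)] $\pref(G)=\semi(G)=\cM\cup\cB$.
\item[(c)] If $Y=\emptyset$, then $\stab(G)=\cM$ and
  $\Fac_\adm(G)=\Fac_\comp(G)=\bigcup\cM$.
\end{enumerate}
\end{lemma}

\begin{proof}
Clauses and markers lie in no conflict-free set. The only attacks among the
other arguments are those between complementary literals and the one from $t$
to $f$. So the naive sets are the sets $\theta\cup\{t\}$ and $\theta\cup\{f\}$,
where $\theta$ is an assignment of $V$. Moreover, for conflict-free $E$ and
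$\ell\in\lit(Y)$,
\begin{equation}\label{eq:marker}
\ell^*\in E^+\iff \ell\in E.
\end{equation}
For an assignment $\alpha$ of $Y$, let $U_\alpha$ consist of all arguments
except the markers $\ell^*$ with $\ell\notin\alpha$. The sets $U_\alpha$ are
pairwise incomparable, and for $\theta\supseteq\alpha$,
\begin{equation}\label{eq:range}
\begin{aligned}
(\theta\cup\{t\})^+&=U_\alpha\setminus\{C\in\psi\mid C\cap\theta=\emptyset\},\\
(\theta\cup\{f\})^+&=U_\alpha\setminus\{t\}.
\end{aligned}
\end{equation}

(a) By~\eqref{eq:range}, the range of each naive set lies in some $U_\alpha$,
and the naive sets with range exactly $U_\alpha$ are the members of $\cM$ that
contain $\alpha$. Thus $\cM\subseteq\stag(G)$. If $\cB=\emptyset$, then every
$U_\alpha$ is attained, so no other naive set is stage. Now let
$\theta\supseteq\alpha\in\cB$. A naive set whose range properly contains
$U_\alpha\setminus\{t\}$ would contain $\alpha$ by~\eqref{eq:marker}, and so
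have range $U_\alpha$. This is impossible for $\alpha\in\cB$. Hence
$\theta\cup\{f\}$ is stage.

(b) No admissible set contains $f$, because only clauses attack its attacker
$t$. Each literal defends itself against its complement. The literals in
$\lit(Y)$ have no other attackers, while the other attackers of $t$ and of
each remaining literal are exactly the clauses. So a conflict-free set without
$f$ is admissible iff it is a subset of $\lit(Y)$ or intersects every clause.
In the first case it lies in an assignment of $Y$, which belongs to $\cB$ or
lies in a member of $\cM$. In the second case it lies in a member of $\cM$.
Since the members of $\cM\cup\cB$ are admissible and pairwise incomparable,
$\pref(G)=\cM\cup\cB$.

It remains to see that all these sets are semi-stable. The members of $\cM$
are, being admissible and stage. If $\alpha\in\cB$ and $E$ is admissible with
$E^+\supseteq\alpha^+$, then $E\supseteq\alpha$ by~\eqref{eq:marker}, and so
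$E=\alpha$ because $\alpha$ is preferred.

(c) Here $U_\emptyset$ is the set of all arguments, so $\stab(G)=\cM$
by~\eqref{eq:range}. The members of $\cM$ are therefore complete. So is the
empty set, since every argument has an attacker. Thus each argument in
$\bigcup\cM$ is a facet under $\comp$ and under $\adm$. By~(b) and
$\cB\subseteq\{\emptyset\}$, no other argument lies in an admissible set.
\end{proof}

We now add a fresh literal to all clauses. This makes every original literal a
facet and leaves four arguments to examine.

\begin{lemma}\label{lem:gap}
Let $\sigma$ have level $i\in\{1,2\}$ and let $L\in\SigP i$. Put $d=2$ if
$\sigma\in\{\stab,\stag\}$ and $d=1$ otherwise. Given a word $w$, one can
compute in polynomial time an AF $G$ with $\sigma(G)\neq\emptyset$, an argument
$a$, and a number $b$ such that
\[
a\in\Fac_\sigma(G)\iff w\in L
\qquad\text{and}\qquad
|\Fac_\sigma(G)|=b+d\cdot[w\in L].
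\]
\end{lemma}

\begin{proof}
If $i=1$, compute a CNF $\varphi$ over $X$ that has a model iff $w\in L$. If
$i=2$, compute $\varphi$ and $W\subseteq X$ such that $w\in L$ iff some
assignment of $W$ lies in no model of $\varphi$. Take a fresh variable $s$,
put $V=X\cup\{s\}$, and let $G=G(\psi,Y)$ for
\[
\psi=\{\,C\cup\{s\}\mid C\in\varphi\,\},\qquad
Y=\begin{cases}\emptyset&\text{if }i=1,\\ W\cup\{s\}&\text{if }i=2.\end{cases}
\]
The models of $\psi$ are the sets $\eta\cup\{s\}$ for all assignments $\eta$ of
$X$, and the sets $\eta\cup\{\bar s\}$ for all models $\eta$ of $\varphi$. By
Lemma~\ref{lem:ext}, $\cM\subseteq\sigma(G)$. So $\sigma(G)\neq\emptyset$, and
all $2|X|$ literals over $X$ are facets. Clauses and markers are not. We claim
that the facets among $s,\bar s,t,f$ are exactly as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
$\sigma$ & always a facet & a facet iff $w\in L$\\
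\midrule
$\adm,\comp$  & $s,t$      & $\bar s$\\
$\stab$       & none       & $s,\bar s$\\
$\pref,\semi$ & $s,\bar s$ & $t$\\
$\stag$       & $s,\bar s$ & $t,f$\\
\bottomrule
\end{tabular}
\end{center}

Let $i=1$. Every member of $\cM$ contains $t$, none contains $f$, and some
member contains $s$. Some member contains $\bar s$ instead of $s$ iff
$w\in L$. Lemma~\ref{lem:ext}(c) now gives the first two rows.

Let $i=2$. The description of the models shows that $\cB\neq\emptyset$ iff
$w\in L$. We apply Lemma~\ref{lem:ext}(a) and~(b). Every assignment of $Y$,
whether in $\cB$ or not, lies in an extension, so $s$ and $\bar s$ are facets.
If $\cB=\emptyset$, then $\sigma(G)=\cM$, and neither $t$ nor $f$ is a facet.
If $\cB\neq\emptyset$, then some extension omits $t$, so $t$ is a facet. In
that case $f$ lies in a stage extension, but in no member of $\cM\cup\cB$, so
it is a facet for $\stag$ only. This gives the last two rows.

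Take $a=\bar s$ if $i=1$ and $a=t$ if $i=2$. Take $b=2|X|$ for $\stab$ and
$b=2|X|+2$ otherwise.
\end{proof}

\subsection{Complexity of Deciding Facets}\label{sec:isfacet}

All upper bounds, including those for significance, rest on one kind of query.

\begin{lemma}\label{lem:query}
Let $\sigma$ have level $i$. The following problem is in $\SigP i$: given an AF
$F$ and sets $I,O$ of arguments with $|I|+|O|\leq 2$, is there an
$E\in\sigma(F)$ with $I\subseteq E$ and $E\cap O=\emptyset$?
\end{lemma}

\begin{proof}
For $i\geq1$, guess $E$ and check it. At level~1 the check takes polynomial
time. At level~2, one query to an $\NP$ oracle tests whether some set violates
the maximality of $E$ or of its range.

For $\cf$, it suffices to try $E=I$. For $\nai$, search for a conflict-free
$S\supseteq I$ with $|S|\leq2$ such that $S\cup\{c\}$ has a conflict for every
$c\in O$. Any naive superset of such an $S$ is a solution. Conversely, let $E$
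be a solution. By maximality, each $c\in O$ attacks itself or is in conflict
with a member of $E$. Adding at most one member of $E$ to $I$ for each $c$
thus gives such an $S$.
\end{proof}

\begin{theorem}\label{thm:isfacet}
$\IsFacet_\sigma$ is in $\Ptime$ at level~$0$ and is $\SigP i$-complete at
level $i\in\{1,2\}$.
\end{theorem}

\begin{proof}
An argument $a$ is a facet iff the queries $(I,O)=(\{a\},\emptyset)$ and
$(\emptyset,\{a\})$ of Lemma~\ref{lem:query} both succeed, and $\SigP i$ is
closed under intersection. For hardness, map $w$ to the pair $(G,a)$ from
Lemma~\ref{lem:gap}.
\end{proof}

\subsection{At Least and At Most $k$ Facets}\label{sec:bounds}

\begin{theorem}\label{thm:bounds}
$\Facets{\geq k}_\sigma$ and $\Facets{\leq k}_\sigma$ are in $\Ptime$ at
level~$0$. At level $i\in\{1,2\}$, the former is $\SigP i$-complete and the
latter is $\PiP i$-complete.
\end{theorem}

\begin{proof}
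At level~0, test each argument by Theorem~\ref{thm:isfacet} and count. At level
$i\geq1$, we decide $\Facets{\geq k}_\sigma$ in $\SigP i$ by guessing a set of
at least $k$ arguments and running the $\SigP i$ procedure for
$\IsFacet_\sigma$ on each. For hardness, map $w$ to $(G,b+1)$ using
Lemma~\ref{lem:gap}. Finally, an AF has at most $k$ facets iff it does not have
at least $k+1$.
\end{proof}

\subsection{Exactly $k$ Facets}\label{sec:exact}

Extensions of a disjoint union are formed componentwise. This is well known
(see, e.g., \cite[Lemma~24]{Diversity26}), and we include the argument.

\begin{lemma}\label{lem:union}
Let $F$ be the disjoint union of AFs $F_1$ and $F_2$ that both have a
$\sigma$-extension. Then $F$ has one too, and
$\Fac_\sigma(F)=\Fac_\sigma(F_1)\cup\Fac_\sigma(F_2)$.
\end{lemma}

\begin{proof}
Let $E_j$ be a set of arguments of $F_j$. No attack joins the two parts, so
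$E_1\cup E_2$ is conflict-free, admissible, complete, or stable iff both $E_j$
are so in their own AFs, and its range is $E_1^+\cup E_2^+$. Consequently,
among conflict-free or among admissible sets, $E_1\cup E_2$ or its range can
be properly enlarged iff this can be done in one part. For all eight semantics
we obtain
\[
\sigma(F)=\{\,E_1\cup E_2\mid E_1\in\sigma(F_1),\ E_2\in\sigma(F_2)\,\}.
\]
Since both families are non-empty, the extensions of $F$ restrict to exactly
the extensions of each $F_j$.
\end{proof}

\begin{theorem}\label{thm:exact}
$\Facets{=k}_\sigma$ is in $\Ptime$ at level~$0$ and is $\DP_i$-complete at
level $i\in\{1,2\}$.
\end{theorem}

\begin{proof}
The problem is the intersection of the two problems in
Theorem~\ref{thm:bounds}, which gives the upper bounds. For hardness, let
$L_1,L_2\in\SigP i$. Given $w$, apply Lemma~\ref{lem:gap} to each $L_j$ to
obtain $G_j$ and $b_j$. Let $H$ be the disjoint union of two copies of $G_1$
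and one copy of $G_2$. By Lemma~\ref{lem:union},
\[
|\Fac_\sigma(H)|=2b_1+b_2+d\cdot\bigl(2[w\in L_1]+[w\in L_2]\bigr).
\]
This equals $k=2b_1+b_2+2d$ iff $w\in L_1\setminus L_2$.
\end{proof}

\section{Significance}

For an argument $a$ of $F$, define $\Fac^a_\sigma(F)$ in the same way as
$\Fac_\sigma(F)$, but using only the extensions that contain $a$. Define
$\Fac^{\bar a}_\sigma(F)$ using only those that omit $a$. If $a$ is a facet
and $\ell\in\{a,\bar a\}$, the \emph{significance} of $\ell$~\cite{Facets25} is
the fraction of facets that the choice $\ell$ removes:
\[
\mathbb{S}_\sigma[F,\ell]=1-\frac{|\Fac^\ell_\sigma(F)|}{|\Fac_\sigma(F)|}.
\]

\begin{theorem}\label{thm:sig}
Let $\sigma$ have level $i$. Given $F$, an argument $a$, and
$\ell\in\{a,\bar a\}$, the sets $\Fac_\sigma(F)$ and $\Fac^\ell_\sigma(F)$ are
computable in polynomial time with a $\SigP i$ oracle, and hence without an
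oracle if $i=0$. If $a$ is a facet, the same holds for
$\mathbb{S}_\sigma[F,\ell]$.
\end{theorem}

\begin{proof}
For each argument $c$, the queries $(\{c\},\emptyset)$ and $(\emptyset,\{c\})$
of Lemma~\ref{lem:query} decide whether $c\in\Fac_\sigma(F)$. To decide whether
$c\in\Fac^\ell_\sigma(F)$, add $a$ to $I$ in both queries if $\ell=a$, and to
$O$ if $\ell=\bar a$. The bound $|I|+|O|\leq2$ still holds.
\end{proof}

\section{Conclusion}

We derived all lower bounds in Table~\ref{tab:results} from the framework of
Definition~\ref{def:G}. Knowing its exact number of facets removes the need to
copy individual arguments, and it lets the same reduction prove $\DP$-hardness
at level~1 and $\DP_2$-hardness at level~2. Every decision problem in the table
is now either in $\Ptime$ or complete for the class shown. The construction
also recovers the classical results of~\cite{DB02,DW10} on skeptical
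acceptance. By Lemma~\ref{lem:ext}, $t$ lies in all extensions iff
$\cB=\emptyset$, for preferred, semi-stable, and stage semantics alike, so this
problem is $\PiP2$-hard for all three.

\end{document}
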